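\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{A short proof of asymptotic normality in the maximum entropy models on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A maximum entropy model for a weighted graph has one parameter for each vertex. Yan, Zhao and Qin (2015) showed that any fixed number of the maximum likelihood estimators are asymptotically normal when the weights are finite discrete, continuous or infinite discrete. We give one short, self-contained proof for all three cases. It uses fourth moments and the Cauchy--Schwarz inequality, and needs no prior consistency theorem, no approximate inverse of the Fisher information matrix and no exponential tail bound. The conditions on the parameters are weakened in each case. For continuous weights, the ratio of the largest to the smallest edge parameter may be $o(n^{1/4})$ in place of $o\{n^{1/16}/(\log n)^{1/8}\}$, and this order is best possible.
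\end{abstract}

\section{Introduction}

One way for a network of neurons to encode a continuous signal is to store it in vertex potentials and to transmit random edge weights that depend on them. With this application in mind, Hillar and Wibisono (2013) studied the distributions of maximum entropy among those with a given expected degree sequence. Decoding the signal then amounts to estimating $n$ parameters from one weighted graph on $n$ vertices.

For binary edges the model is the $\beta$-model. Its maximum likelihood estimator (MLE) was shown to be uniformly consistent by Chatterjee, Diaconis and Sly (2011) and asymptotically normal by Yan and Xu (2013). For finite discrete, continuous and infinite discrete weights, consistency is due to Hillar and Wibisono (2013) and asymptotic normality to Yan, Zhao and Qin (2015). Yan, Qin and Wang (2016) placed these results in a general theory of moment estimators.

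The proof of Yan, Zhao and Qin follows the plan that Simons and Yao (1999) used for the Bradley--Terry model, and it imports two substantial results. One is the consistency theorem, which in turn uses exponential tail bounds and an inequality for inverses of diagonally dominant matrices. The other is the entrywise approximation of the inverse Fisher information by Yan and Xu (2013). Other methods have since been developed for related models. Gao, Shen and Zhang (2023) expand the Bradley--Terry MLE coordinate by coordinate with a leave-two-out argument. For the hypergraph $\beta$-model, Nandy and Bhattacharya (2023) obtain a Euclidean error bound from strong convexity and a uniform bound from a leave-one-out argument, and then linearize. Han, Luo and Xu (2026) treat the Bradley--Terry model on general graphs. They compare the maximizer of a surrogate likelihood with one preconditioned gradient step from the true parameter, and control the difference by level-set estimates for electrical networks.

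Our aim is a direct proof of the three theorems of Yan, Zhao and Qin. We continue the mean function linearly outside a neighborhood of the true value, so that the likelihood equations always have a solution, and we subtract from this solution the expected leading term. Summing the equations against the remainder bounds its Euclidean norm. The $i$th equation alone then bounds its $i$th coordinate. The same estimates show that, with high probability, the solution stays in the neighborhood and is therefore the MLE.

Several of these ideas have appeared before. Working with a surrogate problem centered at a one-step approximation is the strategy of Han, Luo and Xu (2026), which is the closest in method. Passing from a global bound to a single coordinate through its own equation is part of the leave-out arguments cited above. In linear models, Jochmans and Weidner (2019) approximate a vertex effect by a local average and control the error by a spectral gap. Bounding the third derivative of a likelihood by its second is the device of Bach (2010). What we add is the observation that, with the diagonal leading term, a single moment calculation serves both the global and the coordinate bound. No matrix is inverted and no observation is left out.

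Section 2 describes the models and states the theorems, and Section 3 discusses the method. The main argument is in Appendix A, and Appendix B checks its hypothesis for the three types of weights. Appendix C, which the proofs of the theorems do not use, shows that the condition for continuous weights is sharp.

\section{Asymptotic normalities}

Let $\nu$ be a measure on $\R$, not concentrated at one point, such that $\psi(t)=\log\int e^{-ta}\,\nu(da)$ is finite exactly on a nonempty open interval $T$. For $t\in T$, let $P_t$ have density $e^{-ta-\psi(t)}$ with respect to $\nu$. Write $\mu(t)$, $v(t)$ and $\kappa(t)$ for its mean, variance and fourth central moment. Differentiation under the integral gives
\[
\mu'(t)=-v(t)<0,\qquad v'(t)=-\E_t\{a-\mu(t)\}^3 .
\]

In the maximum entropy model on $n\ge3$ vertices, the weights $a_{ij}=a_{ji}$, $i<j$, are independent with laws $P_{\theta_i+\theta_j}$. The parameter $\bs\theta$, which may depend on $n$, lies in the open convex set
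\[
\Theta=\{\bs\theta\in\R^n:\theta_i+\theta_j\in T\text{ for all }i\ne j\}.
\]
In terms of the degrees $d_i=\sum_{j\ne i}a_{ij}$, the log-likelihood is $-\sum_i\theta_id_i-\sum_{i<j}\psi(\theta_i+\theta_j)$. It is strictly concave, because $\psi''=v>0$ and the sums $\theta_i+\theta_j$ determine $\bs\theta$. Hence any solution in $\Theta$ of
\begin{equation}\label{eq:lik}
d_i=\sum_{j\ne i}\mu(\hat\theta_i+\hat\theta_j),\qquad i=1,\dots,n,
\end{equation}
is the unique MLE. The Fisher information matrix has entries
\[
v_{ij}=v(\theta_i+\theta_j)\quad(i\ne j),\qquad v_{ii}=\sum_{j\ne i}v_{ij}.
\]
When $T=(0,\infty)$, we put $L_n=\min_{i\ne j}(\theta_i+\theta_j)$ and $M_n=\max_{i\ne j}(\theta_i+\theta_j)$. All limits are taken as $n\to\infty$.

\subsection{Finite discrete weights}

Let $\nu$ be counting measure on $\{0,\dots,q-1\}$, with $q\ge2$ fixed. Then $T=\R$ and
\begin{equation}\label{eq:finite}
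v(t)=\sum_{0\le k<l\le q-1}(k-l)^2p_kp_l,\qquad p_k=\frac{e^{-kt}}{\sum_{a=0}^{q-1}e^{-at}}.
\end{equation}
Since $v$ is even, the next theorem reads the same under the opposite sign convention for $\bs\theta$.

\begin{theorem}\label{thm:finite}
For finite discrete weights, suppose that $\exp(\max_i|\theta_i|)=o(n^{1/4})$. Then the MLE exists with probability tending to one and, for each fixed $r\ge1$,
\begin{equation}\label{eq:clt}
\big(v_{11}^{1/2}(\hat\theta_1-\theta_1),\dots,v_{rr}^{1/2}(\hat\theta_r-\theta_r)\big)\xrightarrow{d}N(0,I_r).
\end{equation}
\end{theorem}

\subsection{Continuous weights}

Let $\nu$ be Lebesgue measure on $[0,\infty)$. Then $T=(0,\infty)$, the law $P_t$ is exponential with rate $t$, and $v(t)=t^{-2}$.

\begin{theorem}\label{thm:cont}
For continuous weights, suppose that $M_n/L_n=o(n^{1/4})$. Then the MLE exists with probability tending to one and \eqref{eq:clt} holds for each fixed $r\ge1$.
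\end{theorem}

\subsection{Infinite discrete weights}

Let $\nu$ be counting measure on $\{0,1,\dots\}$. Then $T=(0,\infty)$, the law $P_t$ is geometric, and $v(t)=e^t/(e^t-1)^2$.

\begin{theorem}\label{thm:geom}
For infinite discrete weights, suppose that $e^{M_n/2}(1+1/L_n)=o(n^{1/4})$. Then the MLE exists with probability tending to one and \eqref{eq:clt} holds for each fixed $r\ge1$.
\end{theorem}

\begin{remark}
These statements contain Theorems 1--3 of Yan, Zhao and Qin (2015), whose hypotheses are, respectively,
\[
\max_i|\theta_i|=O(1),\qquad \frac{M_n}{L_n}=o\Big\{\frac{n^{1/16}}{(\log n)^{1/8}}\Big\},\qquad \frac{e^{17M_n}}{L_n^3}=o\Big(\frac{n^{1/2}}{\log n}\Big).
\]
The first two clearly imply ours. For the third, $1+L_n\le e^{M_n}$ gives $\{e^{M_n/2}(1+1/L_n)\}^3\le e^{9M_n/2}/L_n^3$, so that $e^{M_n/2}(1+1/L_n)=o(n^{1/6})$.
\end{remark}

\begin{remark}
In their Remark 2, Yan, Zhao and Qin raise the question of improving these hypotheses. For continuous weights, Theorem \ref{thm:cont} gives the optimal order: it becomes false if $o(n^{1/4})$ is replaced by $O(n^{1/4})$. See Appendix C.
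\end{remark}

\section{Summary and discussion}

All three theorems follow from the expansion
\[
\hat\theta_i-\theta_i=\frac{\E d_i-d_i}{v_{ii}}+o_p(v_{ii}^{-1/2}).
\]
The reason it can be proved without inverting the Fisher information is easiest to see when the sums $\theta_i+\theta_j$ stay in a compact subset of $T$. The leading term then solves each likelihood equation up to an error $O_p(1)$. The curvature of the likelihood is of order $n$ in every direction, so the whole vector of remainders has Euclidean norm $O_p(n^{-1/2})$. For a single coordinate this just fails to be enough. However, the $i$th equation says that the $i$th remainder is, up to $O_p(1/n)$, minus a weighted average of the others, and averaging gains a further factor $n^{-1/2}$.

The distribution of the weights enters only through a fourth moment inequality, so Proposition \ref{prop:main} applies to other exponential families as well. The argument does use a lower bound on every $v_{ij}$, and as written it does not cover incomplete designs. We do not claim that the conditions in the two discrete cases are optimal.

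\section*{Appendix A}

We write $\|\cdot\|$ for the Euclidean norm, and $X\lesssim Y$ if $X\le CY$ with an absolute constant $C$. Put
\[
m=\min_{i\ne j}v_{ij},\qquad y_i=\frac{\E d_i-d_i}{v_{ii}}.
\]

\begin{proposition}\label{prop:main}
Suppose that $B=B_n>0$ satisfies
\begin{equation}\label{eq:hyp}
t\in T\ \text{ and }\ \kappa(t)\le B^2v(t)\qquad\text{whenever }|t-\theta_i-\theta_j|\le1/B\text{ for some }i\ne j.
\end{equation}
If $\varepsilon:=B^4/(nm^2)\to0$, then the MLE exists with probability tending to one and \eqref{eq:clt} holds for each fixed $r\ge1$.
\end{proposition}

\begin{proof}
Replacing $a_{ij}$ by $a_{ij}/B$ and $\bs\theta$ by $B\bs\theta$ changes neither $\varepsilon$ nor the vector in \eqref{eq:clt}, so we may take $B=1$. We may also assume $\varepsilon\le1$, so that $v_{ii}\ge(n-1)m\ge(n-1)/n^{1/2}\ge1$. For $t$ as in \eqref{eq:hyp}, the Cauchy--Schwarz inequality gives $v^2\le\kappa\le v$ and $|v'|\le(v\kappa)^{1/2}\le v$. Thus $m\le v_{ij}\le1$ for $i\ne j$, and $|(\log v)'|\le1$ within distance one of $\theta_i+\theta_j$.

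\medskip\noindent
\emph{Step 1: the equations.}
Let $f_{ij}(s)=\mu(\theta_i+\theta_j)-\mu(\theta_i+\theta_j+s)$ for $|s|\le1$, and continue $f_{ij}$ to $\R$ along its tangent lines at $\pm1$. Then $f_{ij}(0)=0$ and $f_{ij}'(0)=v_{ij}$. On all of $\R$, the derivative $f_{ij}'$ lies in $[v_{ij}/3,\,3v_{ij}]$ and is Lipschitz with constant $3v_{ij}$. Consider the system
\begin{equation}\label{eq:sys}
\sum_{j\ne i}f_{ij}(x_i+x_j)=v_{ii}y_i,\qquad i=1,\dots,n.
\end{equation}
It says that $x$ is a stationary point of $\sum_{i<j}\int_0^{x_i+x_j}f_{ij}(s)\,ds-\sum_iv_{ii}y_ix_i$. This function is strongly convex on $\R^n$, since for all $z\in\R^n$,
\begin{equation}\label{eq:Q}
Q(z):=\sum_{i<j}v_{ij}(z_i+z_j)^2\ge m\Big\{(n-2)\|z\|^2+\Big(\sum_iz_i\Big)^2\Big\}\ge\frac{nm}{3}\|z\|^2.
\end{equation}
So \eqref{eq:sys} always has a unique solution $x$. On the event $F=\{\max_i|x_i|\le1/2\}$, the point $\bs\theta+x$ lies in $\Theta$ and solves \eqref{eq:lik}, so it is the MLE.

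Put $\delta=x-y$. The mean value theorem between $x_i+x_j$ and $y_i+y_j$, followed by Taylor's formula at $0$, gives
\[
f_{ij}(x_i+x_j)=w_{ij}(\delta_i+\delta_j)+v_{ij}(y_i+y_j)+h_{ij},
\]
where $w_{ij}$ and $h_{ij}$ are symmetric, $v_{ij}/3\le w_{ij}\le3v_{ij}$ and $|h_{ij}|\le3v_{ij}(y_i^2+y_j^2)$. The term $v_{ii}y_i$ now cancels from \eqref{eq:sys}, leaving
\begin{equation}\label{eq:delta}
\sum_{j\ne i}w_{ij}(\delta_i+\delta_j)=-u_i-\sum_{j\ne i}h_{ij},\qquad\text{where } u_i=\sum_{j\ne i}v_{ij}y_j.
\end{equation}

\medskip\noindent
\emph{Step 2: moments of the right-hand side.}
By independence and \eqref{eq:hyp},
\begin{equation}\label{eq:four}
\E y_i^4\le(v_{ii}+3v_{ii}^2)/v_{ii}^4\le4/v_{ii}^2.
\end{equation}
For any constants $c_j$,
\begin{equation}\label{eq:lin}
\sum_jc_jy_j=\sum_{j<k}\Big(\frac{c_j}{v_{jj}}+\frac{c_k}{v_{kk}}\Big)(\E a_{jk}-a_{jk})
\end{equation}
is a sum of independent centered terms, and its variance is at most $2\sum_jc_j^2/v_{jj}$. As $v_{ij}\le1$, this gives $\E u_i^2\le2\sum_{j\ne i}v_{ij}/v_{jj}$. Also $\E h_{ij}^2/v_{ij}\lesssim v_{ij}(v_{ii}^{-2}+v_{jj}^{-2})$ by \eqref{eq:four}. Hence
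\[
R_i:=\frac{u_i^2}{nm}+\sum_{j\ne i}\frac{h_{ij}^2}{v_{ij}}
\qquad\text{satisfies}\qquad
\E R_i\lesssim\frac1{nm}\sum_{j\ne i}\Big(\frac{v_{ij}}{v_{ii}}+\frac{v_{ij}}{v_{jj}}\Big).
\]
The last sum is at most $2/m$ for each $i$, and its total over $i$ is exactly $2n$. Therefore
\begin{equation}\label{eq:R}
\E R_i\lesssim\varepsilon,\qquad \frac1{nm}\sum_i\E R_i\lesssim\varepsilon.
\end{equation}

\medskip\noindent
\emph{Step 3: the remainder.}
Multiply \eqref{eq:delta} by $\delta_i$ and sum over $i$. By the Cauchy--Schwarz inequality and \eqref{eq:Q},
\[
\frac13Q(\delta)\le\sum_{i<j}w_{ij}(\delta_i+\delta_j)^2=-\sum_iu_i\delta_i-\sum_{i<j}h_{ij}(\delta_i+\delta_j)\lesssim\Big(\sum_iR_i\Big)^{1/2}Q(\delta)^{1/2}.
\]
Thus $nm\|\delta\|^2\lesssim Q(\delta)\lesssim\sum_iR_i$. Next, use the $i$th equation of \eqref{eq:delta} alone. Since $nm\lesssim v_{ii}$ and $\sum_{j\ne i}v_{ij}^2\le v_{ii}$, the Cauchy--Schwarz inequality gives
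\[
\frac13v_{ii}|\delta_i|\le|u_i|+\sum_{j\ne i}|h_{ij}|+3\sum_{j\ne i}v_{ij}|\delta_j|\lesssim v_{ii}^{1/2}\big(R_i^{1/2}+\|\delta\|\big).
\]
By \eqref{eq:R}, these two bounds yield
\begin{equation}\label{eq:main}
\E\|\delta\|^2\lesssim\varepsilon,\qquad \E(v_{ii}\delta_i^2)\lesssim\varepsilon\quad\text{for every }i.
\end{equation}

\medskip\noindent
\emph{Step 4: conclusion.}
If $F$ fails, then some $|y_i|>1/4$ or $\|\delta\|>1/4$. By Markov's inequality, \eqref{eq:four} and \eqref{eq:main},
\begin{equation}\label{eq:F}
\P(F^c)\le4^4\sum_i\E y_i^4+4^2\,\E\|\delta\|^2\lesssim\varepsilon.
\end{equation}
Now let $\varepsilon\to0$. By \eqref{eq:F} and \eqref{eq:main}, the MLE exists with probability tending to one and $v_{ii}^{1/2}(\hat\theta_i-\theta_i)=v_{ii}^{1/2}y_i+o_p(1)$.

Finally, fix a unit vector $b\in\R^r$, and note that $\min_iv_{ii}\ge(n-1)m\to\infty$. The variance of $\sum_{i\le r}b_iv_{ii}^{1/2}y_i$ is
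\[
1+2\sum_{i<j\le r}b_ib_jv_{ij}(v_{ii}v_{jj})^{-1/2}\to1.
\]
When this sum is written in the form \eqref{eq:lin}, its coefficients tend to zero uniformly. Since $\kappa\le v$, the fourth moments of the terms add up to at most the largest squared coefficient times the variance, which tends to zero. Lyapunov's theorem and the Cram\'er--Wold device give \eqref{eq:clt}.
\end{proof}

\section*{Appendix B}

By Proposition \ref{prop:main}, it suffices in each case to find $B$ satisfying \eqref{eq:hyp} with $B^2/m=o(n^{1/2})$.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Since $|a-\mu(t)|\le q$, we may take $B=q$. In \eqref{eq:finite}, the largest $p_k$ is at least $1/q$, and an adjacent one is at least $e^{-|t|}/q$. Hence $v(t)\ge e^{-|t|}/q^2$ and $B^2/m\le q^4\exp(2\max_i|\theta_i|)=o(n^{1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Take $B=4/L_n$. Every $t$ in \eqref{eq:hyp} is at least $3L_n/4$. As $\kappa(t)=9/t^4$, we have $\kappa(t)/v(t)=9/t^2\le B^2$. Moreover $B^2/m=16(M_n/L_n)^2=o(n^{1/2})$.
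\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geom}]
For the geometric law, $\kappa=v+9v^2$ and
\[
e^{-t}\le v(t)=\{2\sinh(t/2)\}^{-2}\le t^{-2}.
\]
Take $B=1+4/L_n$. Again $t\ge3L_n/4$ in \eqref{eq:hyp}, so $\kappa(t)/v(t)\le1+16/L_n^2\le B^2$. Moreover $B^2/m\le16e^{M_n}(1+1/L_n)^2=o(n^{1/2})$.
\end{proof}

\section*{Appendix C}

In the following example $M_n/L_n$ has order $n^{1/4}$, and \eqref{eq:clt} fails already for $r=1$.

\begin{proposition}
Fix a sufficiently small $\varepsilon>0$ and put $M=(\varepsilon n)^{1/4}$. For continuous weights, let $\theta_1=4-M/2$ and $\theta_2=\dots=\theta_n=M/2$, so that $L_n=4$ and $M_n=M$ for large $n$. Then
\[
\liminf_{n\to\infty}\P(\text{the MLE exists and }\hat\theta_1>\theta_1)>1/2.
\]
\end{proposition}

\begin{proof}
For large $n$, condition \eqref{eq:hyp} holds with $B=1$, and $1/(nm^2)=\varepsilon$. We use the notation of Appendix A and its estimates up to \eqref{eq:F}, which required only $\varepsilon\le1$. Here $v_{11}=(n-1)/16$, and $v_{jj}\sim n/M^2=(n/\varepsilon)^{1/2}$ for $j\ge2$.

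The sum $\sum_{j\ge2}y_j^2$ has mean asymptotic to $M^2$. Its variance is bounded: $\operatorname{Var}(y_j^2)=O(n^{-1})$ by \eqref{eq:four}, and since two degrees share only one edge,
\[
\operatorname{Cov}(y_j^2,y_k^2)=\frac{\operatorname{Var}\{(a_{jk}-\E a_{jk})^2\}}{v_{jj}^2v_{kk}^2}=O(n^{-2}),\qquad 2\le j<k.
\]
By \eqref{eq:main} and $\E y_1^2=1/v_{11}$, both $\|\delta\|$ and $n^{1/2}x_1$ are $O_p(1)$. It follows that $\|x\|^2$ and $\sum_{j\ge2}(x_1+x_j)^2$ are both $M^2\{1+o_p(1)\}$.

We work on $F$, where $x=\hat{\bs\theta}-\bs\theta$, and use the identity
\begin{equation}\label{eq:id}
s=t^2\Big(\frac1t-\frac1{t+s}\Big)+\frac{s^2}{t+s}.
\end{equation}
Subtracting the first likelihood equation from the sum of the others gives $\sum_{2\le j<k}a_{jk}=\sum_{2\le j<k}(M+x_j+x_k)^{-1}$. Summing \eqref{eq:id} with $t=M$ and $s=x_j+x_k$ therefore yields
\[
(n-2)\sum_{j\ge2}x_j=M^2\sum_{2\le j<k}(\E a_{jk}-a_{jk})+\sum_{2\le j<k}\frac{(x_j+x_k)^2}{M+x_j+x_k}.
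\]
The first term on the right is centered with variance at most $n^2M^2$, and the second lies between $0$ and $2n\|x\|^2/(M-1)$. So $\sum_{j\ge2}x_j=O_p(M)$. Now sum \eqref{eq:id} with $t=4$ and $s=x_1+x_j$, and use the first likelihood equation:
\[
(n-1)(x_1-y_1)=-\sum_{j\ge2}x_j+\sum_{j\ge2}\frac{(x_1+x_j)^2}{4+x_1+x_j}\ge M^2\{1/5+o_p(1)\}.
\]
Thus $v_{11}^{1/2}x_1\ge v_{11}^{1/2}y_1+\varepsilon^{1/2}/20+o_p(1)$ on $F$. The variable $v_{11}^{1/2}y_1$ is a standardized sum of independent variables with one fixed law, so it is asymptotically standard normal. By \eqref{eq:F}, the lower limit in the proposition is at least $\Phi(\varepsilon^{1/2}/20)-C\varepsilon$, where $\Phi$ is the standard normal distribution function and $C$ is absolute. This exceeds $1/2$ for small $\varepsilon$.
\end{proof}

\end{document}
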